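# The integrality gap of divisible cutting and skiving stock instances is less than 7/6

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the additive integrality gap of the cutting stock problem (CSP) and the skiving stock problem (SSP) in the divisible case, where every item size divides the bin size. Martinovic proved the upper bound 4/3 for both problems. Results on partitions of unit fractions give 14/11 for the CSP and 40/31 for the SSP. We show that both gaps are less than 7/6. The proof refines a next-fit decreasing packing by exchanging items between neighbouring bins, which leaves only the item sizes 1/2, …, 1/10 to be treated explicitly. The same procedure gives the bound 1 + 6/(5k) for divisible instances in which no item exceeds 1/k of the bin size. For irreducible divisible instances, it gives a bound that tends to 1 as the total item size grows.

**Keywords** Cutting and packing · Cutting stock problem · Skiving stock problem · Additive integrality gap · Divisible case · Unit fractions

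**Mathematics Subject Classification** 90C10 · 90C27 · 11B75

## 1 General introduction

An *instance* $E=(m,l,L,b)$ consists of a bin size $L$ and $m$ item types, where type $i$ has size $l_i$ and occurs $b_i$ times. Two optimization problems are associated with these data:

- *Cutting stock problem (CSP):* pack all items into as few bins as possible, so that every load is at most $L$.
- *Skiving stock problem (SSP):* cover as many bins as possible with the items, so that every load is at least $L$.

The standard integer programs for these problems have one variable for each feasible content of a bin, called a *pattern* (Gilmore and Gomory 1961; Zak 2003). Exact solution methods rely on the LP relaxations of these programs, so the distance between the LP value and the integer optimum is of interest. We bound this distance when every $l_i$ divides $L$.

## 2 The additive integrality gap: preliminaries and literature review

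**Definition 1** Let $z^\star$ and $z^\star_{LP}$ be the optimal values of the pattern model and its LP relaxation. The *gap* of $E$ is $\Delta^{CSP}(E)=z^\star-z^\star_{LP}$ for the CSP and $\Delta^{SSP}(E)=z^\star_{LP}-z^\star$ for the SSP. We write $E\in\mathcal{DC}$ (the *divisible case*) if $L/l_i\in\mathbb N$ for all $i$.

For $E\in\mathcal{DC}$ we scale to $L=1$ and identify $E$ with a finite multiset $A$ of unit fractions. The sum of a multiset $X$ is denoted by $s(X)$. Both LP values equal $s(A)=l^\top b$ (Martinovic 2020, Lemma 1).

**Definition 2** Let $n\in\mathbb N$ and $\sigma\ge0$. We say that *slack $\sigma$ suffices for $(A,n)$* if the following two implications hold:

- (P) If $s(A)\le n-\sigma$, then $A$ can be packed into $n$ bins.
- (C) If $s(A)\ge n+\sigma$, then $A$ covers $n$ bins.

Any positive slack suffices if $n=1$, or if $A$ can be packed into $n$ bins.

**Lemma 1** *Let $\sigma>0$. If (P) holds for $n=\lceil s(A)+\sigma\rceil$, then $\Delta^{CSP}(E)<1+\sigma$. If $n=\lfloor s(A)-\sigma\rfloor$ is nonpositive or satisfies (C), then $\Delta^{SSP}(E)<1+\sigma$.*

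*Proof* In the first case $z^\star\le n<s(A)+\sigma+1$. In the second case $z^\star\ge n>s(A)-\sigma-1$. □

The divisible case has been studied both in operations research and in number theory:

- Martinovic (2020) proved the bound $4/3$ for both problems. This improved $7/5$ for the CSP (Rietz 2003) and $3/2$ for the SSP (Martinovic and Scheithauer 2017).
- Statement (P) is the subject of a conjecture of Erdős, Graham and Spencer (Erdős and Graham 1980). It was proved for all $A$ and $n$ with $\sigma=1/2$ by Sándor (1997), $\sigma=1/3$ by Chen (2006), $\sigma=2/7$ by Fang and Chen (2008), and $\sigma=3/11$ by Yu and Fang (2018). The last result gives $\Delta^{CSP}(E)<14/11$.
- Zhang and Yuan (2013) proved (C) with $\sigma=9/31$, which gives $\Delta^{SSP}(E)<40/31$. To our knowledge, $14/11$ and $40/31$ are the best bounds so far.
- For irreducible instances (see Definition 3), Chen (2006) proved (P) with a slack of order $1/\log n$. The related problem of filling a single bin almost exactly is studied by Korsky (2026).
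- The CSP gap can be as large as $137/132$ (Guo 2008; Scheithauer 2018). The SSP gap can be arbitrarily close to $22/21$ (Martinovic and Scheithauer 2016), and this value is conjectured to be the supremum (Martinovic and Scheithauer 2018).

Our contributions are the following:

- We introduce an exchange procedure that reduces the problem to a finite question about the sizes $1/2,\dots,1/10$ (→ Sect. 3).
- We prove (P) with $\sigma=1/6$, so that $\Delta^{CSP}(E)<7/6$ for all $E\in\mathcal{DC}$ (→ Sect. 4).
- We prove (C) with $\sigma=1/6$, so that $\Delta^{SSP}(E)<7/6$ for all $E\in\mathcal{DC}$ (→ Sect. 5).
- We obtain sharper bounds for divisible instances with small items and for large irreducible instances (→ Sect. 6).

## 3 Reduction strategies

### 3.1 Irreducible instances

The first reduction is known (Chen 2006; Martinovic 2020).

**Definition 3** A multiset of unit fractions is *irreducible* if it does not contain $1$ and no two or more of its items sum to a unit fraction. It is *thin* if every size $1/q$ occurs at most $q-1$ times.

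In an irreducible multiset, the multiplicity $\mu_q$ of $1/q$ is less than the least prime divisor of $q$. In particular, irreducible multisets are thin.

**Reduction 1** *Fix $\sigma>0$. If (P) holds for all $n$ and all irreducible multisets, then it holds for all $n$ and all multisets of unit fractions. The same is true for (C).*

*Proof* Repeatedly glue together items whose sum is a unit fraction. Whenever an item of size 1 is present, give it a bin of its own and decrease $n$ by one. These operations preserve $n-s(A)$ and end with an irreducible multiset. A packing or covering of that multiset yields one of $A$. □

### 3.2 Exchanges between neighbouring bins

The earlier proofs finish a packing by inserting small items of size at most some $y$. This can waste almost $y$ in every bin. We reduce the waste by exchanging items of similar size, so that the resulting bounds telescope.

The first lemma is a weighted version of the usual greedy argument for complete sequences.

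**Lemma 2** *Let $y,d_1,\dots,d_k>0$. Let $\omega_1,\dots,\omega_k\ge0$ have sum 1 and satisfy $\omega_i(y-d_i)\le d_i$ for all $i$. Put $D=\sum_i\omega_i\min\{d_i,y\}$. Then, for every $h\in[0,y)$, some subset of the $d_i$ has its sum in $[h-D,h]$.*

*Proof* Assume $d_1\le\dots\le d_k$. Put $\hat d_i=\min\{d_i,y\}$ and $\hat d_{k+1}=y$. For $1\le i\le k+1$,
$$\hat d_i-D=\sum_{j=1}^k\omega_j(\hat d_i-\hat d_j)\le\sum_{j<i}\omega_j(y-\hat d_j)\le\sum_{j<i}d_j .$$
Go through $d_k,\dots,d_1$ and accept each number for which the accepted sum stays at most $h$. Let $i$ be the least rejected index, or $i=k+1$ if none is rejected. Just before $d_{i-1},\dots,d_1$ are considered, the distance to $h$ is less than $\hat d_i$. All these numbers are accepted, so the final distance is less than $\hat d_i-\sum_{j<i}d_j\le D$. □

*Next-fit decreasing* (NFD) takes the items in non-increasing order and opens a new bin whenever the next item does not fit into the current bin. For a nonempty multiset $X$ and $u>0$, put
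$$\varphi(X)=\frac1{s(X)}\sum_{x\in X}x^2,\qquad \varphi_u(X)=\frac1{s(X)}\sum_{x\in X}x\min\{x,u\}.$$
Thus $\varphi(X)$ is a weighted mean of the sizes in $X$, and $\varphi_u(X)\le\varphi(X)$.

**Lemma 3** *Let $U$ and $V$ be consecutive NFD bins of a thin multiset, and assume that at least one item follows $V$. Let $t=\max V$ and $0<y\le\min V$. Let $V'$ arise from $V$ by replacing some items with smaller ones, and put $\eta=s(V)-s(V')$ and*
$$D=\varphi_{t+y}(U)-\varphi(V)+\frac{t}{1-t}\,\eta .$$
*Then, for every $h\in[0,y)$, some items of $V'$ can be exchanged one for one with larger items of $U$ so that the load of $V'$ increases by an amount in $[h-D,h]$.*

*Proof* Let $x_1\ge\dots\ge x_k$ be the items of $U$, and let $z_1\ge z_2\ge\cdots$ be those of $V$. Let $z_j'\le z_j$ be the item of $V'$ in the place of $z_j$. The NFD rule gives, for all $i$ and $j$,
$$s(U)>1-t\ge1-x_i,\qquad s(V)>1-z_j\ge1-t. \tag{1}$$
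Divide $[0,1)$ from left to right into half-open intervals $I_i$ of length $\omega_i=x_i/s(U)$. Divide it a second time into intervals $K_j$ of length $z_j/s(V)$. We claim that
$$I_i\cap K_j\ne\emptyset\quad\Longrightarrow\quad z_j<x_i\ \text{ and }\ |K_j|<|I_i|. \tag{2}$$

The only size that can occur in both bins is $t$. Its copies occupy a final segment of the first division and an initial segment of the second. By thinness, they have total size at most $1-t$. By (1), the two segments therefore have total length less than 1, so they are disjoint. This proves $z_j<x_i$. Since both are unit fractions, $|K_j|<z_j/(1-z_j)\le x_i\le|I_i|$, and (2) follows.

We now match items by a variant of systematic sampling (Madow 1949). For $\xi\in[0,1)$, let $u_i$ be the point of $I_i$ at distance $\xi\omega_i$ from its left end. Match $x_i$ with the index $j(i)$ for which $u_i\in K_{j(i)}$. For $i\ge2$,
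$$u_i-u_{i-1}=(1-\xi)\omega_{i-1}+\xi\omega_i\ge\omega_i>|K_{j(i)}|.$$
Hence the indices $j(i)$ are distinct.

Put $d_i=x_i-z'_{j(i)}$. Distinct unit fractions differ by at least their product, so $d_i\ge x_iz_{j(i)}\ge x_iy$. With (1), this gives
$$\omega_i(y-d_i)\le\frac{x_i}{s(U)}\,y(1-x_i)\le x_iy\le d_i .$$
Thus Lemma 2 applies for every $\xi$. Moreover, $\min\{d_i,y\}\le\min\{x_i,t+y\}-z'_{j(i)}$. Averaging over $\xi$ yields
$$\int_0^1\sum_i\omega_i\min\{d_i,y\}\,d\xi\le\varphi_{t+y}(U)-\sum_j|K_j|z'_j\le D,$$
where we used $\sum_j|K_j|z_j=\varphi(V)$ and $|K_j|<t/(1-t)$. Choose $\xi$ for which the integrand is at most $D$, and exchange the pairs selected by Lemma 2. □

**Theorem 1** *Let $n\ge2$ and $1\le r\le n$. Let $A$ be partitioned into $B_1,\dots,B_n$ and a nonempty reserve $R$. Assume that $s(B_j)\le1$ for $j<r$, that $B_r\cup\dots\cup B_n\cup R$ is thin, and that $B_r,\dots,B_n$ are the first NFD bins of this thin multiset. Put $t_j=\max B_j$ for $r\le j\le n$, and $y=t_{n+1}=\max R$. Then slack*
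$$W=\min\Big\{(n-1)y,\ \ \varphi_{t_{r+1}+y}(B_r)+(r-2)y+y\sum_{j=r+1}^{n-1}\frac{t_j}{1-t_j}\Big\}$$
*suffices for $(A,n)$.*

*Proof* Put $\tau_j=t_j/(1-t_j)$ for $r<j<n$, and $\tau_n=0$. Define tolerances by $D_j=y$ for $2\le j\le r$ and
$$D_j=\min\{y,\ \varphi_{t_j+y}(B_{j-1})-\varphi(B_j)+\tau_jy\}\qquad(r<j\le n).$$
These formulas refer to the original bins, and all $D_j$ are nonnegative. Telescoping and $\varphi(B_n)\ge y$ give $\sum_{j=2}^nD_j\le W$ if $r<n$. For $r=n$, both sides equal $(n-1)y$.

We finish the bins in the order $j=n,n-1,\dots,2$ and maintain the following invariant. When step $j$ begins, bins $1,\dots,j-1$ are unchanged. Bin $j$ is unchanged except that some items may have been replaced with smaller ones, with total decrease less than $y$. No such replacement has taken place if $j=n$. The invariant implies:

$(*)$ For every $h\in[0,y)$, an exchange with bin $j-1$ raises the load of bin $j$ by an amount in $[h-D_j,h]$.

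Indeed, the empty exchange works if $D_j=y$, and Lemma 3 applies otherwise. Each such exchange transfers less than $y$, so it preserves the invariant. Reserve items added to bin $j$ do not take part in it.

To prove (P), add reserve items to bin $j$ as long as its load is at most $1-y$. If the reserve runs out, all items are feasibly packed. Otherwise, the free space is some $h\in[0,y)$, and $(*)$ brings the load into $[1-D_j,1]$. After step 2, the items outside bins $2,\dots,n$ have total size at most $s(A)-(n-1)+W\le1$. They form bin 1.

To prove (C), do nothing if bin $j$ already has load 1. Otherwise, add reserve items as long as the load remains below 1. Let $h>0$ be the free space, and let $\rho\ge h$ be the next reserve item. If $\rho\le h+D_j$, add it. If not, then $h+D_j<y$, and we apply $(*)$ with $h+D_j$ in place of $h$. In each case the load ends in $[1,1+D_j]$. The reserve cannot run out before this, since then
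$$s(A)<j+\sum_{i>j}(1+D_i)\le n+W.$$
After step 2, the items outside bins $2,\dots,n$ have total size at least $s(A)-(n-1)-W\ge1$. They cover bin 1. □

### 3.3 Reduction to the large items

An item is *large* if its size is at least $1/10$, and *small* otherwise. We write multisets by their denominators, with exponents for multiplicities. For example, 2·5·7² means $\{1/2,1/5,1/7,1/7\}$. Each large item receives a *penalty*, and $\operatorname{pen}(Q)$ denotes the sum of the penalties in a multiset $Q$.

| $q$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $2520/q$ | 1260 | 840 | 630 | 504 | 420 | 360 | 315 | 280 | 252 |
| penalty | 84 | 56 | 42 | 34 | 28 | 21 | 12 | 7 | 3 |

**Lemma 4** *Let $A$ be irreducible and $n\in\mathbb N$. Suppose that the large items are partitioned into $B$ and $Q$ with $s(B),s(Q)\le1$. Then:*

*(a) Slack $1/6$ suffices for $(A,n)$.*

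*(b) If $c\ge0$ and $c+\operatorname{pen}(Q)\le155$, then slack $1/6-c/2520$ suffices for $(A,n)$.*

*Proof* Put $B_1=B$. Let $B_2,\dots,B_n$ be the first NFD bins of $A\setminus B$, and let $R$ be the rest. We may assume $n\ge2$ and $R\ne\emptyset$. Then $Q\subseteq B_2$. We estimate the number $W$ of Theorem 1 with $r=2$.

Consider the sorted list that contains each small size with the largest multiplicity allowed by the least prime divisor of its denominator. Cut it into the consecutive blocks

11¹⁰·12, 13¹²·14, 15²·16·17¹³, 17³·18·19¹⁴, 19⁴·20·21²·22·23¹³, 23⁹·24·25⁴·26·27²·28,

followed by one block for each pair of denominators $q,q+1$ with odd $q\ge29$. Each block has sum less than 1. The small items of $A$ form a sublist. By induction, bins $B_2,\dots,B_j$ contain all items of $A$ from the first $j-2$ blocks. Hence $t_j\le1/p_j$ for $3\le j\le n+1$, where
$$(p_3,\dots,p_8)=(11,13,15,17,19,23),\qquad p_j=2j+11\quad(j\ge9).$$
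The last term in the formula for $W$ is therefore at most
$$G_n=\frac1{p_{n+1}}\sum_{j=3}^{n-1}\frac1{p_j-1}.$$
We have $G_3=0$ and $G_4=1/150$. The next values, rounded up, are:

| $n$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|
| $10^5G_n$ | 1079 | 1341 | 1380 | 1286 | 1350 | 1376 | 1393 | 1402 | 1406 |

All are below $1/71$. From $n=13$ on, each step increases the sum by at most $1/36<2/71$ and increases $p_{n+1}$ by 2. Thus $G_n<1/71$ for all $n$.

If $n=2$, then $W\le y\le1/11$, which proves both parts. Let $n\ge3$.

(a) For $n=3$ we have $W\le2y\le2/13$. For $n\ge4$ we use $W\le1/11+y+G_n$. This is less than $0.1643$ for $n=4$, less than $0.1606$ for $n=5$, and less than $0.1577$ for $n\ge6$.

(b) Since $t_3\le1/11$ and $s(B_2)>10/11$,
$$W\le\frac1{11}+\frac{11}{10}\sum_{x\in Q}x\min\Big\{x-\frac1{11},\,y\Big\}+G_n. \tag{3}$$
An item $1/q$ with $7\le q\le10$ contributes at most $(11-q)/(10q^2)$, which is at most its penalty divided by 2520. Let $\lambda\le1$ be the total size of the other items of $Q$. Their penalties sum to at least $168\lambda=2520\lambda/15$. We claim that
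$$\frac{11}{10}\lambda y+G_n\le\frac\lambda{15}+\frac1{71}, \tag{4}$$
unless $n=3$ and $\lambda>3/4$. There are three cases:

- For $n\ge5$, this follows from $y\le1/17$.
- For $n=4$, the left side is at most $\lambda/15+(\lambda+1)/150\le\lambda/15+1/75$.
- For $n=3$, it is at most $\lambda/15+7\lambda/390$, and $7\lambda/390<1/71$ for $\lambda\le3/4$.

Now (3) and (4) give
$$W+\frac c{2520}\le\frac1{11}+\frac1{71}+\frac{155}{2520}<\frac16 .$$
Finally, let $n=3$ and $\lambda>3/4$. Then $\operatorname{pen}(Q)>126$, so $c<29$ and $W+c/2520<2/13+29/2520<1/6$. □

**Definition 4** Let $A$ be irreducible. Choose disjoint submultisets $P_1,\dots,P_k$ with $k\ge0$, and partition the remaining large items into $B$ and $Q$ with $s(B),s(Q)\le1$. Put $c=2520\sum_i|1-s(P_i)|$, and assume that
$$k=0\qquad\text{or}\qquad c+\operatorname{pen}(Q)\le155 .$$
These data form a *CSP certificate* if all $s(P_i)\le1$, and an *SSP certificate* if all $s(P_i)\ge1$.

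**Reduction 2** *If $A$ has a CSP certificate, then (P) holds with $\sigma=1/6$ for every $n$. If $A$ has an SSP certificate, then (C) holds with $\sigma=1/6$ for every $n$.*

*Proof* For $k=0$, use Lemma 4(a). Otherwise, give each pattern $P_i$ a bin of its own. The remaining multiset is irreducible, and it satisfies the hypothesis of (P), respectively (C), with $n-k$ bins and slack $1/6-c/2520>0$. For (P), this forces $n-k\ge1$. For (C), there is nothing to prove if $n-k\le0$. Now apply Lemma 4(b). □

## 4 The CSP case: an improved upper bound for the gap

It remains to find certificates. Every irreducible multiset satisfies
$$\mu_2,\mu_4,\mu_6,\mu_8,\mu_{10}\le1,\qquad\mu_3,\mu_9\le2,\qquad\mu_5\le4,\qquad\mu_7\le6 .$$
Since $1/3+1/6=2/5+1/10=1/2$, we also have
$$\mu_3\ge1\ \Rightarrow\ \mu_6=0,\qquad\mu_5\ge2\ \Rightarrow\ \mu_{10}=0. \tag{5}$$

Tables 1 and 2 use the following conventions:

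- A star means that there is no restriction, and $\nu=\mu_8+\mu_9$.
- J abbreviates 8·9², which has scaled size 875 and penalty 26.
- The symbol 8′ means the item 8 if it is available, and the item 9 otherwise.
- The columns $B$ and $Q$ list *places*. Each large item left after removing the patterns occupies a place of its own size or a larger one, and places may stay empty. This is harmless because penalties increase with size. For instance, by (5), an item 10 can use a free place 5 in any row that allows $\mu_5\ge2$.
- The last column bounds $c+\operatorname{pen}(Q)$. It is not needed in rows without patterns.

To check a row, remove its patterns from the largest multisets allowed by the row, compare the rest with $B$ and $Q$, and add the scaled sizes $2520/q$. In row 9 of Table 1, for example, the pattern has size 2484, so $c=36$. The rest is contained in 4·5³·6·7⁴·J, with a possible 10 in a place 5. The sizes of $B$ and $Q$ are 2502 and 2375, and $\operatorname{pen}(Q)=117$.

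**Table 1** Certificates for the CSP

| No. | μ₂ | μ₃ | μ₄ | μ₅ | μ₇ | Further conditions | Patterns | B | Q | c + pen |
|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 0 | 0 | ∗ | ∗ | ≤3 | | – | 4·5³·7 | 5·6·7²·J | |
| 2 | 0 | 0 | ∗ | ≤1 | ≥4 | | – | 7⁶·8 | 4·5·6·9²·10 | |
| 3 | 0 | 0 | ∗ | ≥2 | ≥4 | | 5²·7⁴ | 4·5²·6·7 | 7·J | 72+47 |
| 4 | 1 | 0 | 0 | 0 | ∗ | | – | 7⁶·8 | 2·6·9²·10 | |
| 5 | 1 | 0 | 1 | 0 | ≤4 | | – | 4·6·7⁴ | 2·J·10 | |
| 6 | 1 | 0 | 1 | 0 | ≥5 | | 4·7⁵ | 2·6·7·10 | J | 90+26 |
| 7 | 1 | 0 | 0 | ≥1 | ≤1 | | – | 2·7·J | 5⁴·6 | |
| 8 | 1 | 0 | 1 | ≥1 | ≤1 | | 2·4·5 | 5³·6·7 | J | 126+26 |
| 9 | 1 | 0 | ∗ | ≥1 | ≥2 | | 2·5·7² | 4·5³·7 | 6·7³·J | 36+117 |
| 10 | 0 | ≥1 | ∗ | ≤1 | ∗ | μ₅+μ₇≤4 | – | 3·4·7²·8 | 3·5·7·9²·10 | |
| 11 | 0 | ≥1 | 0 | 0 | ≥5 | | – | 7⁶·8 | 3²·9²·10 | |
| 12 | 0 | ≥1 | 1 | 0 | ≥5 | | 4·7⁵ | 3²·7·10 | J | 90+26 |
| 13 | 0 | ≥1 | ∗ | 1 | ≥4 | | 3·5·7³ | 3·4·7²·8 | 7·9²·10 | 96+38 |
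| 14 | 0 | ≥1 | 1 | ≥2 | ∗ | μ₅+μ₇≤9 | 3·4·5² | 3·5·7³ | 5·7²·J | 42+102 |
| 15 | 0 | ≥1 | 1 | 4 | 6 | | 3·4·5², 5²·7⁴ | 3·7²·J | ∅ | 114+0 |
| 16 | 0 | 1 | 0 | ≥2 | ≤3 | | – | 3·5·7³ | 5³·J | |
| 17 | 0 | 1 | 0 | ≥2 | ≥4 | | 5²·7⁴ | 3·7²·J | 5² | 72+68 |
| 18 | 0 | 2 | 0 | ≥2 | ∗ | ν≥1 | 3²·5·8′ | 5²·7⁴ | 5·7²·9² | 56+90 |
| 19 | 0 | 2 | 0 | ≥2 | ≤3 | ν=0 | – | 3·5·7³ | 3·5³ | |
| 20 | 0 | 2 | 0 | ≥2 | ≥4 | ν=0 | 5²·7⁴ | 3²·7² | 5² | 72+68 |
| 21 | 1 | ≥1 | 1 | ≥2 | 0 | | 3·4·5² | 2·3·8 | 5²·9² | 42+82 |
| 22 | 1 | ≥1 | ∗ | ∗ | 0 | μ₈=1, μ₄+μ₅≤4 | 2·3·8 | 3·4·5² | 5·9² | 105+48 |
| 23 | 1 | ≥1 | ∗ | ≤1 | 0 | μ₈=0 | – | 2·4·9² | 3²·5·10 | |
| 24 | 1 | 1 | 0 | ≥2 | 0 | μ₈=0 | – | 2·3·9 | 5⁴·9 | |
| 25 | 1 | 2 | 0 | ≥2 | 0 | μ₈=0, μ₉≥1 | 3²·5·9 | 2·5² | 5·9 | 56+41 |
| 26 | 1 | 2 | 0 | 2–3 | 0 | ν=0 | – | 2·5² | 3²·5 | |
| 27 | 1 | 2 | 0 | 4 | 0 | ν=0 | see Theorem 2 | | | |
| 28 | 1 | ≥1 | ∗ | ∗ | 1 | | 2·3·7 | 3·4·5² | 5²·J | 60+94 |
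| 29 | 1 | ≥1 | ∗ | 0 | ≥2 | | 2·3·7 | 3·4·7²·8 | 7³·9²·10 | 60+80 |
| 30 | 1 | ≥1 | ∗ | 1 | ≥2 | | 2·5·7² | 3·4·7²·8 | 3·7²·9²·10 | 36+115 |
| 31 | 1 | ≥1 | 1 | 4 | ≥2 | | 2·5·7², 3·4·5² | 3·5·7³ | 7·J | 78+47 |
| 32 | 1 | 1 | ∗ | ≥2 | ≥2 | μ₄+μ₅≤4 | 2·5·7² | 3·4·5² | 7⁴·J | 36+110 |
| 33 | 1 | 2 | ∗ | ≥2 | ≥2 | ν≥1 | 2·5·7², 3²·5·8′ | 5²·7⁴ | 4·9² | 92+56 |
| 34 | 1 | 2 | ∗ | ≥2 | 2–4 | ν=0, μ₄+μ₅≤4 | 2·5·7² | 3·4·5² | 3·7² | 36+98 |
| 35 | 1 | 2 | ∗ | ≥2 | ≥5 | ν=0 | 2·3·7, 5²·7⁴ | 3·4·5² | 7 | 132+21 |

**Theorem 2** *Every multiset of unit fractions with sum at most $n-1/6$ can be packed into $n$ bins. In particular, $\Delta^{CSP}(E)<7/6$ for all $E\in\mathcal{DC}$.*

*Proof* By Reduction 1, we may assume that $A$ is irreducible. The rows of Table 1 cover all cases:

- For $\mu_3=0$, rows 1–3 cover $\mu_2=0$ and rows 4–9 cover $\mu_2=1$.
- For $\mu_3\ge1$ and $\mu_2=0$, rows 10–13 cover $\mu_5\le1$ and rows 14–20 cover $\mu_5\ge2$.
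- For $\mu_3\ge1$ and $\mu_2=1$, rows 21–27 cover $\mu_7=0$, row 28 covers $\mu_7=1$, and rows 29–35 cover $\mu_7\ge2$.

Every row except row 27 gives a CSP certificate, so Reduction 2 applies.

In row 27, the large items are exactly 2·3²·5⁴. Their sum is $59/30$, so $n\ge3$. If the small items sum to less than $1/30$, use the three bins 2·5², 3²·5 and 5, and put the small items into the last one.

Otherwise, collect small items until their sum $u$ first reaches $1/30$. Then $1/30\le u<1/30+1/11<4/30$. The multisets 3²·5, 2·5² and 3·5³ have sums $26/30$, $27/30$ and $28/30$. One of them, together with the collected items, therefore forms a pattern with load in $[29/30,1]$, so that $c\le84$. The remaining large items have sum at most $33/30$ and include a 5. Put this item into $Q$ and the others into $B$. Then $c+\operatorname{pen}(Q)\le118$, which again gives a certificate.

The bound on the gap follows from Lemma 1. □

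## 5 A transfer to the SSP case

The reductions of Sect. 3 apply to both problems. Only the explicit patterns must change, since their loads must now be at least 1.

**Table 2** Certificates for the SSP

| No. | μ₂ | μ₃ | μ₄ | μ₅ | μ₇ | Further conditions | Patterns | B | Q | c + pen |
|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 0 | 0 | ∗ | ∗ | ≤3 | | – | 4·5³·7 | 5·6·7²·J | |
| 2 | 0 | 0 | ∗ | ∗ | ≥4 | μ₄+μ₅≤2 | – | 7⁶·8 | 4·5·6·9²·10 | |
| 3 | 0 | 0 | 1 | ≥2 | ≥4 | | 4·5·7⁴ | 5³·6·7 | 7·J | 54+47 |
| 4 | 0 | 0 | 0 | ≥3 | ≥4 | | 5³·7³ | 5·6·7³ | J | 72+26 |
| 5 | 1 | 0 | 0 | 0 | ∗ | | – | 7⁶·8 | 2·6·9²·10 | |
| 6 | 1 | 0 | 1 | 0 | ≤4 | | – | 4·6·7⁴ | 2·J·10 | |
| 7 | 1 | 0 | 1 | 0 | ≥5 | | 2·4·7² | 6·7⁴·10 | J | 90+26 |
| 8 | 1 | 0 | ∗ | 1 | ≤1 | | – | 2·7·J | 4·5·6·10 | |
| 9 | 1 | 0 | ∗ | ≥2 | ≤1 | μ₉=0 | – | 4·5³·7 | 2·5·6·8 | |
| 10 | 1 | 0 | ∗ | ≥2 | ≤1 | μ₉≥1 | 2·5²·9 | 4·5²·6·7 | 8·9 | 28+19 |
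| 11 | 1 | 0 | ∗ | ≥1 | ≥2 | μ₆=1 | 2·5·6·7 | 4·5³·7 | 7⁴·J | 24+110 |
| 12 | 1 | 0 | 1 | ≥1 | 2–3 | μ₆=0 | 2·4·7² | 5⁴·7 | J | 90+26 |
| 13 | 1 | 0 | 1 | ≥1 | ≥4 | μ₆=0 | 4·5·7⁴ | 2·5·7² | 5²·J | 54+94 |
| 14 | 1 | 0 | 0 | ≥2 | ≥2 | μ₆=0 | 2·5²·7 | 5²·7⁴ | 7·J | 108+47 |
| 15 | 1 | 0 | 0 | 1 | ≥2 | μ₆=0, μ₇+μ₁₀≤6 | – | 2·5·7² | 7⁴·J | |
| 16 | 1 | 0 | 0 | 1 | 6 | μ₆=0, μ₁₀=1 | 5·7⁵·10 | 2·7·J | ∅ | 36+0 |
| 17 | 0 | ≥1 | 0 | ≤1 | ∗ | μ₃+μ₅≤2 | – | 7⁶·8 | 3²·9²·10 | |
| 18 | 0 | ≥1 | 1 | ≤1 | ≤3 | | – | 3·4·7²·8 | 3·5·7·9²·10 | |
| 19 | 0 | ≥1 | 1 | ≤1 | ≥4 | | 3·4·7³ | 3·5·7³ | J·10 | 30+29 |
| 20 | 0 | 1 | ∗ | ≥2 | ≤1 | | – | 3·4·5² | 5²·7·J | |
| 21 | 0 | 1 | ∗ | ≥2 | ≥2 | | 3·5²·7² | 5²·7⁴ | 4·J | 48+68 |
| 22 | 0 | 2 | ∗ | ≥1 | 0 | ν≤2 | – | 3·4·5² | 3·5²·8·9 | |
| 23 | 0 | 2 | ∗ | ≥1 | 0 | ν=3 | 3²·J | 4·5³ | 5 | 35+34 |
| 24 | 0 | 2 | ∗ | ≥1 | ≥1 | | 3²·5·7 | 4·5³·7 | 7⁴·J | 24+110 |
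| 25 | 1 | ≥1 | 0 | 0 | ≤2 | | – | 2·3·7 | 3·7·J·10 | |
| 26 | 1 | ≥1 | 0 | 0 | 3–4 | μ₉=0 | – | 2·3·7 | 3·7³·8·10 | |
| 27 | 1 | ≥1 | 0 | 0 | 3–4 | μ₉≥1 | 2·7³·9 | 3²·7·8 | 9·10 | 100+10 |
| 28 | 1 | ≥1 | 0 | 0 | ≥5 | | 3·7⁵ | 2·3·7 | J·10 | 120+29 |
| 29 | 1 | ≥1 | 1 | 0 | ≤1 | μ₃+μ₁₀≤2 | – | 2·7·J | 3²·4 | |
| 30 | 1 | 2 | 1 | 0 | ≤1 | μ₁₀=1 | 3²·4·10 | 2·7·J | ∅ | 42+0 |
| 31 | 1 | ≥1 | 1 | 0 | 2 | | 2·4·7² | 3²·9²·10 | 8 | 90+12 |
| 32 | 1 | ≥1 | 1 | 0 | ≥3 | | 3·4·7³ | 2·3·7 | 7²·J·10 | 30+71 |
| 33 | 1 | ≥1 | ∗ | ≥1 | ∗ | μ₃+μ₇≤2 | 2·3·5 | 3·4·5² | 5·J | 84+60 |
| 34 | 1 | 1 | ∗ | 1 | ≥2 | | 2·3·5 | 4·7⁵ | 7·J·10 | 84+50 |
| 35 | 1 | 1 | ∗ | ≥2 | 2–4 | | 3·5²·7² | 2·4·5 | 5·7²·J | 48+102 |
| 36 | 1 | 1 | 0 | ≥2 | ≥5 | | 3·5²·7² | 2·5·7² | 5·7²·J | 48+102 |
| 37 | 1 | 1 | 1 | ≥2 | ≥5 | | 3·5²·7², 2·4·7² | 5²·7²·8·9 | 9 | 138+7 |
| 38 | 1 | 2 | ∗ | ≥1 | 1–2 | | 3²·5·7 | 4·5³·7 | 2·J | 24+110 |
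| 39 | 1 | 2 | 1 | ≥1 | ≥3 | | 3²·5·7, 2·4·7² | 5³·7²·9 | 7·8·9 | 114+40 |
| 40 | 1 | 2 | 0 | 1–2 | ≥3 | | 3²·5·7 | 2·5·7² | 7³·J | 24+89 |
| 41 | 1 | 2 | 0 | ≥3 | ≥3 | | 3²·5·7, 2·5²·7 | 5·7⁴·9² | 8 | 132+12 |

**Theorem 3** *Every multiset of unit fractions with sum at least $n+1/6$ covers $n$ bins. In particular, $\Delta^{SSP}(E)<7/6$ for all $E\in\mathcal{DC}$.*

*Proof* We may again assume that $A$ is irreducible. The rows of Table 2 cover all cases:

- Rows 1–4 cover $\mu_2=\mu_3=0$.
- For $\mu_2=1$ and $\mu_3=0$, rows 5–7 cover $\mu_5=0$. For $\mu_5\ge1$, rows 8–10 cover $\mu_7\le1$ and rows 11–16 cover $\mu_7\ge2$.
- For $\mu_2=0$ and $\mu_3\ge1$, rows 17–19 cover $\mu_3+\mu_5\le2$ and rows 20–24 cover $\mu_3+\mu_5\ge3$.
- For $\mu_2=1$ and $\mu_3\ge1$, rows 25–32 cover $\mu_5=0$ and rows 33–41 cover $\mu_5\ge1$.

Each row gives an SSP certificate. Reduction 2 and Lemma 1 complete the proof. □

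## 6 Sharper bounds for two subclasses

Two further bounds follow directly from Theorem 1, without the tables.

**Theorem 4** *Let $k\ge2$ be an integer, and let $E\in\mathcal{DC}$ satisfy $l_i\le L/k$ for all $i$. Then both gaps of $E$ are less than $1+6/(5k)$.*

*Proof* Remove bins consisting of $q$ copies of $1/q$ until $A$ is thin. As in Reduction 1, it is enough to treat the remaining multiset, and we may assume $n\ge2$. Apply NFD. If nothing is left after $n$ bins, we are done. Otherwise, use Theorem 1 with $r=1$.

Each bin receives all remaining copies of its first item. Hence $t_j=1/q_j$ with $k\le q_1<\dots<q_{n+1}$. With $q=q_{n+1}$, we obtain
$$W\le\frac1k+\frac1q\Big(\sum_{i=k}^{q-3}\frac1i-1\Big)\le\frac1k+\frac1q\Big(\ln\frac q{k-1/2}-1\Big)\le\frac1k+\frac{e^{-2}}{k-1/2}<\frac6{5k}.$$
The third inequality follows by maximizing over real $q>0$. Now apply Lemma 1. □

In particular, the CSP gap is below $137/132$ if $k\ge32$, and the SSP gap is below $22/21$ if $k\ge26$.

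**Theorem 5** *If $A$ is irreducible and $n\ge3$, then slack*
$$\sigma_n=\frac1{\sqrt n}+\frac{\ln n}{8n}$$
*suffices for $(A,n)$. Consequently, an irreducible instance satisfies $\Delta^{CSP}(E)<137/132$ if $l^\top b\ge750$, and $\Delta^{SSP}(E)<22/21$ if $l^\top b\ge480$.*

*Proof* Apply NFD to $A$, and assume that items remain after $n$ bins. As observed by Martinovic (2020, proof of Theorem 1), all items with denominators $2j-1$ and $2j$ fit into one bin together. By induction, $t_j\le1/(2j-1)$. Theorem 1 with $r=\lceil\sqrt n\,\rceil+1$ gives
$$W\le\frac1{2r-1}+\frac1{2n}\Big(r-2+\frac12\ln\frac n{r-1}\Big)\le\sigma_n .$$
The sequence $\sigma_n$ is decreasing, with $\sigma_{750}<5/132$ and $\sigma_{479}<1/21$. The bounds on the gaps follow from Lemma 1. □

The operations in Reduction 1 do not decrease either gap. Hence, if some divisible instance has a gap exceeding $137/132$ (CSP) or $22/21$ (SSP), then so does an irreducible instance of total size below 750 or 480, respectively.

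## 7 Conclusions

We have shown that the gaps of the CSP and the SSP are less than $7/6$ in the divisible case. This roughly halves the distance between the best known upper and lower bounds for each problem. The main tool, Theorem 1, replaces a loss of one item size per bin with a telescoping sum and a smaller correction term.

The exact suprema remain open. They lie in $[137/132,\,7/6]$ for the CSP and in $[22/21,\,7/6]$ for the SSP. Extending the certificates to the sizes $1/11$ and $1/13$ is a natural next step, since the term $1/11$ is the largest contribution in Lemma 4.
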